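# WSPT on uniform machines: from optimal to a factor of four

Claude

*Autonomous unpublished manuscript*

**Abstract.** On uniform parallel machines, the Weighted Shortest Processing Time (WSPT) rule takes jobs in order of nonincreasing weight-to-processing-time ratio and completes each as early as possible. It minimizes total weighted completion time when all processing times are equal. We show that with at most $k$ distinct processing times its worst-case ratio is $4-\Theta(k^{-2/3})$. Its worst-case ratio over all inputs is therefore exactly 4, even though every job may use every machine. We also show that the ratio is $4-\Theta(1/\log m)$ on at most $m$ machines, and $4-\Theta(1/\log\kappa)$ when processing times differ by a factor of at most $\kappa$. Interchanging weights and processing times gives the corresponding results for the rule that is optimal for equal weights.

*Keywords:* Scheduling, Uniform machines, Worst-case analysis, Price of anarchy

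## 1. Introduction

Suppose that jobs with processing times $p_j>0$ and weights $w_j>0$ must be scheduled without preemption on machines with speeds $s_i>0$. Job $j$ occupies machine $i$ for $p_j/s_i$ time units, and the goal is to minimize the weighted sum of the completion times $C_j$. This is the problem $Q||\sum w_jC_j$. The natural extension of Smith's rule [17] lists the jobs by nonincreasing $w_j/p_j$ and appends each to a machine on which it finishes earliest. We call this the *WSPT rule*.

Cho, Shmoys and Henderson [5] use linear programming to prove that this rule is optimal when all processing times are equal. They then interchange weights and processing times to recover the optimal rule for equal weights, due to Horowitz and Sahni [12]. We ask how much of this guarantee survives as the assumption of equal processing times is relaxed.

On identical machines little is lost: Kawaguchi and Kyan [14] showed that the worst-case ratio is $(1+\sqrt2)/2$. If speeds are combined with eligibility constraints, the ratio is exactly 4, as shown by Correa and Queyranne [8] and Cole et al. [7]. Their tight examples, like the later ones of Borst and Kashaev [4], forbid some job–machine pairs.

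Less is known for uniform machines alone. For equal weights, Hoeksma and Uetz [11] placed the ratio between $e/(e-1)\approx1.58$ and 2 (see also [2]). Muñoz and Parra [15] give bounds for general weights. To our knowledge the exact ratio has not been determined, and $e/(e-1)$ is the largest published lower bound we know of.

We prove that the ratio for $Q||\sum w_jC_j$ is exactly 4, and we find the rate at which this value is approached under four restrictions.

| Restriction on the input | Worst-case ratio of WSPT |
|---|---|
| at most $k$ distinct processing times | $4-\Theta(k^{-2/3})$ |
| $p_{\max}/p_{\min}\le\kappa$ | $4-\Theta(1/\log\kappa)$ |
| at most $k$ distinct speeds | $4-\Theta(1/k)$ |
| at most $m$ machines | $4-\Theta(1/\log m)$ |

In each row the parameter tends to infinity and everything else is unrestricted. All bounds hold however ties are broken. We do not determine the constants hidden in $\Theta$.

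Our first example lets speeds play the part of the eligibility constraints in [7,8]. Speeds have been used in this way for the makespan [1,6] and for weighted congestion games [3]. Our second example keeps jobs indifferent between fast and slow machines, as Hoeksma and Uetz do with two speeds. The upper bounds refine the quadratic arguments of [7,8,13] with a certificate fitted to the schedule at hand.

Section 2 derives an identity that describes what a bad input must look like. Section 3 treats inputs with few processing times. Section 4 covers the other three restrictions, flipped inputs, and eligibility constraints.

## 2. Insights from machine finishing times

The rule uses the weights only to order the jobs. This permits a standard reduction [14,16] to the case $w_j=p_j$, in which every list is a WSPT list.

**Lemma 2.1.** *Fix the machines and processing times. Suppose that for $w_j=p_j$ the rule is within a factor $\rho$ of optimal on every subset of the jobs, listed in any order. Then it is within a factor $\rho$ for all weights.*

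**Proof.** Number the jobs $1,\dots,n$ in list order, and put $r_j=w_j/p_j$ and $r_{n+1}=0$. Every schedule satisfies
$$\sum_j w_jC_j=\sum_{l=1}^n(r_l-r_{l+1})\sum_{j\le l}p_jC_j,$$
with nonnegative coefficients. The rule places jobs $1,\dots,l$ without regard to later jobs. So each of its inner sums is at most $\rho$ times that of any other schedule. □

Our examples on uniform machines have $w_j=p_j$ and list the jobs shortest first. Replacing $w_j$ by $p_j^{1-\epsilon}$ forces this order, up to identical jobs, and changes the ratio arbitrarily little. We therefore assume $w_j=p_j$ through the end of Section 4.1.

Let $Z$ be the cost of the rule's schedule and $\tau_i$ the time at which machine $i$ finishes. Let $D$ be the sum over all jobs of $p_j$ times the duration of job $j$ in this schedule. The area of a machine's two-dimensional Gantt chart is that of a triangle plus half of each job's block, so
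$$Z=\frac12\sum_i s_i\tau_i^2+\frac12D. \tag{1}$$
Since each job could have been appended to any machine,
$$C_j\le\tau_i+p_j/s_i\qquad\text{for all } i,j. \tag{2}$$

Now take any *comparison schedule* without idle time. Let $Z'$ be its cost and $\ell_i$ its machine finishing times. Let $i(j)$ be the machine on which it runs job $j$, and put $\theta_j=p_j/s_{i(j)}$. As in (1),
$$Z'=\frac12\sum_i s_i\ell_i^2+\frac12\sum_jp_j\theta_j. \tag{3}$$
The symbol $C_j$ always refers to the rule's schedule. By (2), the slack $e_j=\tau_{i(j)}+\theta_j-C_j$ is nonnegative.

**Lemma 2.2.** *We have*
$$4Z'-Z=\frac12\sum_is_i(\tau_i-2\ell_i)^2+\frac12D+2\sum_jp_je_j. \tag{4}$$

**Proof.** Grouping jobs by $i(j)$ gives $\sum_jp_je_j=\sum_is_i\tau_i\ell_i+\sum_jp_j\theta_j-Z$. Substitute this, expand the square, and apply (1) and (3). □

This is the known proof that $Z\le4Z'$, with the error terms retained. To come close to 4, the rule must roughly double the load on the machines that carry most of the cost.

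The loss already appears with two processing times. Take one machine of speed $3n$ and $3n$ machines of speed 1. List $3n$ jobs with $p_j=1$, followed by $2n$ jobs with $p_j=3$. If ties go to the fast machine, it receives every job, and $Z\ge27n/2$. Giving each short job its own slow machine costs $9n+3$. The ratio tends to $3/2$.

## 3. WSPT suboptimality

Let $\rho_k$ be the supremum of the rule's ratio over inputs to $Q||\sum w_jC_j$ with at most $k$ distinct processing times. By [5, Section 4.1], $\rho_1=1$.

### 3.1. A lower bound

When speeds are far apart, a job can be very short on one group of machines and prohibitively long on the next slower group.

**Lemma 3.1.** *Let $q_1,\dots,q_k>0$ and $0=T_0\le T_1\le\dots\le T_k$ with $T_k>0$. Put $X_c=\sum_{b\ge c}q_b$ and $\Delta_c=T_c-T_{c-1}$. Then*
$$\rho_k\ge\frac{\sum_cq_cT_c^2}{\sum_cX_c^2\Delta_c^2/q_c}. \tag{5}$$

**Proof.** The right-hand side is continuous and is unchanged by scaling $q$ or $T$. We may therefore assume that all data are integers. Fix an integer $K>T_k$. For $c=1,\dots,k$, create

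- a *group* of $q_cK^{2(k-c)}$ machines of speed $K^{2c}$;
- a *batch* of $X_c\Delta_cK^{2(k-c)+1}$ jobs with processing time $K^{2c-1}$.

List the batches in order of $c$.

We claim that batch $c$ fills groups $c,\dots,k$ exactly from time $T_{c-1}$ to time $T_c$. By induction, these groups are filled to $T_{c-1}$ when the batch begins. On a machine of group $b\ge c$, the interval from $T_{c-1}$ to $T_c$ divides into exactly $\Delta_cK^{2(b-c)+1}$ slots for such jobs. The total number of slots equals the size of the batch. On a slower group, one job takes at least $K>T_c$. The rule therefore uses precisely these slots, however it breaks ties.

Group $c$ has total speed $q_cK^{2k}$ and finishes at $T_c$, so $Z\ge\frac12K^{2k}\sum_cq_cT_c^2$. For comparison, spread batch $c$ as evenly as possible over group $c$, where each job takes $1/K$. By (3),
$$Z'\le\frac12K^{2k}\sum_cq_c\left(\frac{X_c\Delta_c}{q_c}+\frac2K\right)^2.$$
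Letting $K\to\infty$ proves (5). □

The quotient in (5) is that of a weighted Hardy inequality [10], whose best constant is 4. We need to approach this constant with only $k$ terms.

**Theorem 3.2.** *For every $k\ge1$, we have $\rho_k\ge4-17k^{-2/3}$.*

**Proof.** The claim is trivial for $k\le8$. Otherwise put $\epsilon=3k^{-2/3}<1$ and $r=1-\epsilon$. Let $a_c=\sin(\pi c/(k+1))$ for $0\le c\le k+1$. Apply Lemma 3.1 with
$$X_c=r^{2c},\qquad T_c=\max_{0\le b\le c}a_br^{-b}.$$
Then $q_c\ge(1-r^2)X_c$, $r^cT_c\ge a_c$, and $r^c\Delta_c\le|a_c-ra_{c-1}|$.

The numerator of (5) is at least $(1-r^2)\sum_ca_c^2$. Since $a_{c-1}+a_{c+1}=2a_c\cos\frac\pi{k+1}$, the denominator is at most
$$\frac1{1-r^2}\sum_{c=1}^{k+1}(a_c-ra_{c-1})^2=\frac{1+r^2-2r\cos\frac\pi{k+1}}{1-r^2}\sum_ca_c^2\le\frac{\epsilon^2+\pi^2/k^2}{1-r^2}\sum_ca_c^2.$$
Hence
$$\rho_k\ge\frac{(2-\epsilon)^2}{1+\pi^2/(\epsilon k)^2}\ge4-4\epsilon-\frac{4\pi^2}{(\epsilon k)^2}=4-\left(12+\frac{4\pi^2}9\right)k^{-2/3},$$
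and $12+4\pi^2/9<17$. □

### 3.2. A matching upper bound

We next show that the exponent $2/3$ is correct. Our certificate is a price $\gamma(t)$ on work performed at time $t$.

**Lemma 3.3.** *Let $\rho>0$, let $\gamma$ be nonnegative and nondecreasing on $[0,\max_i\tau_i]$, and put $\Gamma(t)=\int_0^t\gamma$. If every job satisfies*
$$C_j+\gamma(C_j)\le\sqrt{2\rho\,\Gamma(\tau_{i(j)})}+\frac\rho2\theta_j, \tag{6}$$
*then $Z\le\rho Z'$.*

**Proof.** All work on job $j$ is done by time $C_j$, so $\sum_jp_j\gamma(C_j)\ge\sum_is_i\Gamma(\tau_i)$. Multiplying (6) by $p_j$ and summing therefore gives
$$Z\le\sum_is_i\left(\ell_i\sqrt{2\rho\,\Gamma(\tau_i)}-\Gamma(\tau_i)\right)+\frac\rho2\sum_jp_j\theta_j.$$
The expression in parentheses is at most $\rho\ell_i^2/2$. Now apply (3). □

The choice $\gamma(t)=t$ certifies $\rho=4$. To do better, we lower the slope slightly, in a way that depends on a given set of breakpoints $0=T_0<T_1<\dots<T_L$. Write $\Delta_c=T_c-T_{c-1}$. Given $\eta>0$, call the block $[T_{c-1},T_c]$ *long* if $\Delta_c\ge\eta T_c$, and *short* otherwise.

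**Lemma 3.4.** *Suppose $0<\lambda\le1/10$, $0<\eta\le1/2$ and $6L\eta\lambda\le1$. Put $\rho=4-\lambda^2$. There is a continuous function $g$ on $[0,T_L]$, with $g(0)=0$, that is linear on each block with slope in $[1-3\lambda,1-\lambda]$ and has the following property. For*
$$y(t)=t+g(t),\qquad E(t)=2\rho\int_0^tg-y(t)^2,$$
*we have $E'(t)\ge0$ inside short blocks and $E'(t)\ge-10\lambda^2t$ inside long blocks.*

**Proof.** Let $\delta_c=0$ if block $c$ is long and $\delta_c=6\lambda^2$ if it is short. The first block is long. Starting from $v_0=\lambda$, define on block $c$
$$v(t)=v_{c-1}+\delta_c\left(1-\frac{T_{c-1}}t\right),\qquad g(t)=(1-v(t))\,t,\qquad v_c=v(T_c).$$
Each block increases $v$ by at most $6\lambda^2\eta$, so $\lambda\le v\le2\lambda$ throughout. On block $c$ the function $g$ is linear, with slope
$$1-v_{c-1}-\delta_c=1-v(t)-\delta_cT_{c-1}/t\in[1-3\lambda,1-\lambda].$$
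It follows that
$$\tfrac12E'(t)=\rho g-yy'=-\left(v^2+\lambda^2(1-v)\right)t+(2-v)\delta_cT_{c-1}\ge-5\lambda^2t+1.8\,\delta_cT_{c-1}.$$
This proves the claim for long blocks. In a short block $T_{c-1}\ge t/2$, so the last term is at least $5.4\lambda^2t$. □

Thus $E$ decreases only on long blocks. With few processing times, we can recover this loss by rounding $g$ up to a step function.

**Theorem 3.5.** *For every $k\ge1$, we have $\rho_k\le4-\frac1{100}k^{-2/3}$.*

**Proof.** Take an optimal comparison schedule. Divide the jobs into classes by processing time. Let $T_1<\dots<T_L$ be the distinct values among the last completion times of the classes. Then $L\le k$ and $T_L=\max_i\tau_i$.

Apply Lemma 3.4 with $\lambda=k^{-1/3}/10$ and $\eta=5\lambda^2$. Set $\gamma(0)=0$ and $\gamma(t)=g(T_c)$ for $T_{c-1}<t\le T_c$. Since $g$ has slope at least $0.7$,
$$2\rho\int_{T_{c-1}}^{T_c}(\gamma-g)\ge0.7\rho\,\Delta_c^2\ge2\Delta_c^2.$$
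On a long block, $E$ decreases by at most $10\lambda^2T_c\Delta_c\le2\Delta_c^2$. Summing over blocks gives $2\rho\,\Gamma(T_b)\ge y(T_b)^2$ for every $b$.

We claim that
$$y(T_c)\le\sqrt{2\rho\,\Gamma(t)}+\frac\rho2(T_c-t)\qquad\text{for }0\le t\le T_c. \tag{7}$$
At a breakpoint $t=T_b$, this follows from $y'\le2-\lambda\le\rho/2$. Between consecutive breakpoints $\Gamma$ is linear, so the right-hand side is concave. This proves (7).

Consider a job $j$ whose class has last completion time $T_c$. Then $C_j+\gamma(C_j)\le y(T_c)$. Applying (2) to the last job of the class and to machine $i(j)$ gives $T_c\le\tau_{i(j)}+\theta_j$. So (7), with $t=\min\{\tau_{i(j)},T_c\}$, implies (6). Lemmas 3.3 and 2.1 complete the proof. □

The result has a game-theoretic reading [8,11]. Let each job choose a machine to minimize its own completion time, and let all machines sequence their jobs by a common WSPT list. A job is then affected only by its predecessors in the list, so the pure Nash equilibria are exactly the schedules that the rule can produce. Our lower bound applies to all of them.

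**Corollary 3.6.** *The worst-case ratio of the WSPT rule for $Q||\sum w_jC_j$ is exactly 4. So are the pure price of anarchy and the pure price of stability of the associated game.*

## 4. Extensions

The same tools apply to other restrictions on the input, and to the other rules studied in [5].

### 4.1. Similar processing times, few speeds, or few machines

A different exponent appears when the members of a class are only approximately equal.

**Lemma 4.1.** *Suppose that the processing times, or the speeds of the machines used by the comparison schedule, can be divided into $k$ classes, within each of which values differ by a factor of at most 2. Then*
$$Z\le\left(4-\frac1{25600\,k}\right)Z'.$$

**Proof.** For a class of jobs, mark its last completion time. For a class of machines, mark its smallest $\tau_i$. Use these values, together with 0 and $\max_i\tau_i$, as breakpoints, so that $L\le k+1$. Let $d(t)$ be the distance from $t$ to the nearest breakpoint.

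Fix a job $j$, and write $\tau=\tau_{i(j)}$, $\theta=\theta_j$ and $x=C_j-\tau$. We claim that
$$x\le\theta\qquad\text{and}\qquad x\le3\theta-d(\tau). \tag{8}$$
The first inequality is (2). For the second, let $T$ be the value marked for the class of $j$ or of $i(j)$.

- For classes of jobs, (2) gives $C_j\le T\le\tau+2\theta$. If $T\ge\tau$, then $d(\tau)\le2\theta$ and the first inequality suffices. Otherwise $x\le T-\tau\le-d(\tau)$.
- For classes of machines, $T\le\tau$, and (2) gives $C_j\le T+2\theta$. Hence $x\le2\theta-d(\tau)$.

Apply Lemma 3.4 with $\lambda=1/(160\sqrt k)$ and $\eta=80\lambda$. Set $\gamma=g+\lambda d/6$, which is nondecreasing. The function $z(t)=t+\gamma(t)$ has slopes between 1 and $2-5\lambda/6\le\rho/2-2\lambda/3$. If $x\ge0$, then (8) gives
$$z(C_j)-z(\tau)\le\left(\frac\rho2-\lambda\right)x+\frac\lambda3x\le\frac\rho2\theta-\frac\lambda3d(\tau).$$
If $x<0$, the final bound still holds, because $z(C_j)-z(\tau)\le x\le\lambda x/3$. In both cases
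$$C_j+\gamma(C_j)\le y(\tau)-\frac\lambda6d(\tau)+\frac\rho2\theta.$$

Since $d(t)\le t\le y(t)$, we have $(y-\lambda d/6)^2\le y^2-\lambda td/6$. So (6) follows once we show that
$$F(t):=2\rho\,\Gamma(t)-y(t)^2=E(t)+\frac{\rho\lambda}3\int_0^td\ \ge\ -\frac\lambda6\,t\,d(t).$$
We proceed block by block, maintaining $F(T_c)\ge0$.

- On a short block, $F$ is nondecreasing.
- On the first half of a long block, $F(t)\ge-10\lambda^2t\,d(t)\ge-\lambda t\,d(t)/6$.
- On the second half of a long block, $F(t)\ge\lambda\Delta_c^2/8-10\lambda^2T_c\Delta_c\ge0$.

Lemma 3.3 completes the proof. □

To match this bound, we let consecutive speeds differ by only a constant factor. We choose the processing times so that the slack $e_j$ vanishes for all but the earliest jobs.

**Lemma 4.2.** *For every integer $N\ge4$, there is an input with $N^2+1$ distinct speeds, $2^{O(N^2)}$ machines and $p_{\max}/p_{\min}=2^{O(N^2)}$ on which the rule has ratio $4-O(N^{-2})$.*

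**Proof.** Put $h=1/N$, $k=N^2$ and $u_c=\exp(ch)$ for $0\le c\le k$. All implied constants below are absolute.

*Speeds.* We construct speeds $\sigma_0,\dots,\sigma_k$ together with a continuous function $P$ on $(-\infty,u_k]$. This function equals $h$ for $t\le1$ and has slope $\sigma_c$ on $[u_c,u_{c+1}]$. A job that finishes at time $t$ will have processing time $P(t)$. On a machine of speed $s$, it then starts at
$$\phi_s(t)=t-P(t)/s.$$
We require that

(a) $\sigma_0=1$ and $2\sigma_{c-1}\le\sigma_c\le4\sigma_{c-1}$;

(b) $P(u_c)\le h\sigma_cu_c$;

(c) some iterate of $\phi_{\sigma_c}$ maps $u_c$ to 0.

These conditions hold for $c=0$. Given $\sigma_0,\dots,\sigma_{c-1}$, the function $P$ is defined up to $u_c$. From $u_c-u_{c-1}\le hu_c$ we get
$$P(u_c)\le2h\sigma_{c-1}u_c, \tag{9}$$
so (b) will follow from (a).

Let $s=2\sigma_{c-1}$, and let $\nu$ be the least integer with $\phi_s^\nu(u_c)\le0$. It exists because $P\ge h$, and $\nu\ge2$ by (9). The maps $\phi_s$ and $\phi_{2s}$ are increasing, and $\phi_{2s}^2\ge\phi_s$ because $P$ is nondecreasing. Therefore
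$$\phi_{2s}^\nu(u_c)\ge\phi_{2s}^{2(\nu-1)}(u_c)\ge\phi_s^{\nu-1}(u_c)>0.$$
By continuity, some $\sigma_c\in[s,2s]$ satisfies (c).

*The rule's schedule.* Group $c$ consists of machines of speed $\sigma_c$, whose number we fix below. Let $T_c=\phi_{\sigma_c}(u_c)$, so that $(1-h)u_c\le T_c<u_c$. For each machine in the group, and each positive $t$ in the sequence $T_c,\phi_{\sigma_c}(T_c),\phi_{\sigma_c}^2(T_c),\dots$, create a job with processing time $P(t)$ and *target* $t$. By (c), these jobs fill $[0,T_c]$ on that machine, each finishing at its target. List all jobs by target, which also lists them shortest first.

We claim that the rule produces this schedule if ties go to the fastest machine. By convexity of $P$, the map $\phi_{\sigma_c}$ increases strictly up to $u_c$, where it attains its maximum $T_c$. Suppose that all jobs with targets below $t$ have been placed as intended, and consider a machine in group $c$.

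- If its next job has target $t'\ge t$, the machine is free at $\phi_{\sigma_c}(t')\ge\phi_{\sigma_c}(t)$. Equality holds exactly when $t'=t$, and then $t<u_c$.
- If it has no further job, it is free at $T_c\ge\phi_{\sigma_c}(t)$. Equality requires $t\ge u_c$.

So no machine can finish a job with processing time $P(t)$ before time $t$. Among the machines that can finish it at $t$, the intended ones are faster than the others. This proves the claim.

Multiplying each $\sigma_c$ by $1+c\epsilon$, for a small enough $\epsilon>0$, enforces this choice under any tie-breaking and changes the ratio arbitrarily little. We ignore this perturbation below.

*Group sizes.* Put
$$\omega_c=2+h\min\{c,k-c\},\qquad X_c=\omega_c^2/u_c^2.$$
Let $q_0=1$, $q_k=X_k$, and $q_c=X_c-X_{c+1}$ for $0<c<k$. Note that $h\le1/\omega_c$. Also, $\ln(X_c/X_{c+1})$ lies in $[h,3h]$ and equals $2h(1+O(1/\omega_c))$. Hence, for $0<c<k$,
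$$\tfrac12hX_c\le q_c\le3hX_c,\qquad q_c=2hX_c\left(1+O(1/\omega_c)\right). \tag{10}$$
Since $\omega_c\le2+k-c$, it follows that
$$R_c:=\sum_{b>c}2^{c-b}q_b\le(3h+2^{c-k})X_c=O(X_c/\omega_c). \tag{11}$$

Let $B=N\max_c\sigma_c/q_c$, and give group $c$ exactly $\lceil Bq_c/\sigma_c\rceil$ machines. Its total speed is then between $Bq_c$ and $(1+h)Bq_c$. As $\sigma_c\le4^k$ and $he^{-2N}\le q_c\le4$, there are $2^{O(N^2)}$ machines. By (b), $p_{\max}/p_{\min}\le\sigma_ku_k=2^{O(N^2)}$.

*The comparison schedule.* Let $\mathcal N_0$ contain the jobs with $C_j\le u_1$. For $0<c<k$, let $\mathcal N_c$ contain those with $u_c<C_j\le u_{c+1}$. Assign $\mathcal N_c$ to group $c$, always using a least loaded machine. By (9), the finishing times within the group differ by at most $2hu_{c+1}$.

We estimate the three terms of (4), first for a fixed $c$ with $0<c<k$. For $j\in\mathcal N_c$ we have $T_c+P(C_j)/\sigma_c=C_j$, so $e_j=0$.

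The rule runs $\mathcal N_c$ only on groups $b>c$. On a machine of such a group, each of these jobs lasts at most
$$P(u_{c+1})/\sigma_b\le2^{c+1-b}hu_{c+1}. \tag{12}$$
For $0\le t\le u_b$, the jobs that this machine finishes by time $t$ have total duration between $\phi_{\sigma_b}(t)$ and $t$. The time it spends on $\mathcal N_c$ therefore differs from $u_{c+1}-u_c$ by at most the bound in (12). By (11), the contribution of $\mathcal N_c$ to $D$ is
$$O(Bh^2u_c^2R_c)=O(Bh^2\omega_c)=O(Bh).$$
The same estimates give
$$\sum_{j\in\mathcal N_c}p_j=BX_{c+1}(u_{c+1}-u_c)(1+O(h))+O(Bhu_cR_c)=Bhu_cX_c\left(1+O(1/\omega_c)\right).$$
By (10), every machine $i$ in group $c$ thus has $\ell_i=\frac12u_c(1+O(1/\omega_c))$, while $\tau_i=u_c(1+O(h))$. So the group contributes $O(Bq_cu_c^2/\omega_c^2)=O(Bh)$ to the sum of squares in (4).

It remains to treat the two ends. The total speed of all machines is $O(B)$, so $\mathcal N_0$ has total processing time $O(B)$. Its durations and slacks are $O(1)$, as are the finishing times of group 0 in both schedules. Group $k$ has $\ell_i=0$ and $q_kT_k^2\le4$. Together, the ends contribute $O(B)$ to (4).

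Summing gives $4Z'-Z=O(Bkh)=O(BN)$. On the other hand, (1) and (10) give
$$Z=\Omega\Big(Bh\sum_{0<c<k}\omega_c^2\Big)=\Omega(BN^3).$$
Hence $Z/Z'\ge4-O(N^{-2})$. □

**Theorem 4.3.** *As the relevant parameter tends to infinity, the worst-case ratio of the WSPT rule for $Q||\sum w_jC_j$ is*

1. *$4-\Theta(1/\log\kappa)$ over inputs with $p_{\max}/p_{\min}\le\kappa$;*
2. *$4-\Theta(1/k)$ over inputs with at most $k$ distinct speeds;*
3. *$4-\Theta(1/\log m)$ over inputs with at most $m$ machines.*

**Proof.** Lemma 4.2 gives all three lower bounds. Lemmas 2.1 and 4.1 give the first two upper bounds.

For the third, start from an optimal schedule for $w_j=p_j$. Move all jobs from machines slower than $s_{\max}/m^2$ to one fastest machine. The vacated machines have total speed at most $s_{\max}/m$. By (3) and the Cauchy–Schwarz inequality, the cost grows by a factor of at most $1+1/m$. The speeds still in use fall into $\lfloor2\log_2m\rfloor+1$ classes as in Lemma 4.1. The ratio is therefore at most
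$$(1+1/m)\left(4-\Omega(1/\log m)\right)=4-\Omega(1/\log m).$$
Lemma 2.1 extends this to all weights. □

### 4.2. Flipped inputs

We now return to general weights. Interchanging $p_j$ and $w_j$ and reversing the sequence on each machine preserves the cost of any schedule without idle time [5,9]. The *flipped rule* applies WSPT to the flipped input and reverses the result. It is optimal for equal weights [5,12]. Since the flip is a bijection on inputs, our bounds carry over.

**Corollary 4.4.** *The flipped rule has worst-case ratio exactly 4 for $Q||\sum w_jC_j$. The ratio is $4-\Theta(k^{-2/3})$ over inputs with at most $k$ distinct weights, and $4-\Theta(1/\log\kappa)$ over inputs with $w_{\max}/w_{\min}\le\kappa$.*

Running both rules and keeping the cheaper schedule is optimal whenever the weights or the processing times are all equal. This combination can also be far from optimal in general.

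**Corollary 4.5.** *The better of the WSPT rule and the flipped rule has worst-case ratio at least $5/2$ for $Q||\sum w_jC_j$.*

**Proof.** Take an input with optimum $Z^*$ on which WSPT pays at least $(4-\epsilon)Z^*$. On the same machines, add a job with processing time $Kw_j$ and weight $p_j/K$ for each original job $j$. By themselves, the new jobs also have optimum $Z^*$. Concatenating the two optimal schedules costs $2Z^*+O(1/K)$.

For large $K$, WSPT lists the original jobs first. It pays at least $(4-\epsilon)Z^*$ for them and at least $Z^*$ for the new jobs. In the flipped input, the new jobs form a rescaled copy of the original input and are listed first. So the flipped rule also pays at least $(5-\epsilon)Z^*$. □

We do not know the exact ratio of this combination.

### 4.3. Eligibility constraints

Finally, consider $P|\mathcal M_j,p_j=p|\sum w_jC_j$, in which machines are identical, processing times are equal, and job $j$ may use only the machines in $\mathcal M_j$. Both rules now choose among eligible machines. The limit 4 is known in this setting [7,8], and our arguments give the rate at which it is approached.

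**Theorem 4.6.** *Over inputs to $P|\mathcal M_j,p_j=p|\sum w_jC_j$ with at most $k$ distinct eligibility sets, the worst-case ratio of the WSPT rule lies between $4-17k^{-2/3}$ and $4-\frac1{100}k^{-2/3}$. The lower bound holds for nested sets.*

**Proof.** For the upper bound, repeat the proof of Theorem 3.5 with jobs divided into classes by eligibility set. That proof applies (2) only to machine $i(j)$ and a job in the class of $j$, and this pair is eligible.

For the lower bound, take integer data as in Lemma 3.1. Let group $c$ consist of $q_c$ machines of speed 1. Let batch $c$ consist of $KX_c\Delta_c$ jobs with processing time $1/K$ and weight $(1-c\epsilon)/K$, eligible on groups $c,\dots,k$. The rule again fills these groups from $T_{c-1}$ to $T_c$, and we again compare with placing batch $c$ on group $c$. Letting $\epsilon\to0$ and $K\to\infty$ gives the quotient in (5), and the proof of Theorem 3.2 applies. □

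In these examples the heaviest jobs are the least restricted, so the flipped rule is optimal by [5, Theorem 4.2]. Now change the weights to $(1+c\epsilon)/K$. The flipped rule then takes the batches in the order $1,\dots,k$, spreads each evenly over its eligible machines, and produces the same bad assignment. An arbitrarily small violation of the ordering hypothesis in that theorem can therefore raise its rule's ratio from 1 to nearly 4.
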